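# The Three Rates of Conditional Gradient Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how quickly the conditional gradient method (CGM) with line search approaches the projection of a point $y$ onto a convex polytope. The method has been reported to achieve only a rate of $1/\sqrt t$, and thus to be inferior to herding, which achieves $1/t$. We show that this slow rate is the exception. For all $y$ outside finitely many hyperplanes the error is at most $b/t$, with an explicit constant $b$ in which the dimension does not appear. We then classify all runs of the method, with no assumption on $y$. The error decays linearly, or is of exact order $1/t$, or is of exact order $1/\sqrt t$, and the face in which the iterates end up decides which. The classification extends to smooth strongly convex objectives that are twice differentiable at the minimizer. It rests on a sharp form of the lower bound of Canon and Cullum: unless convergence is linear, the primal gap, the duality gap and the step size are of exact order $1/t$ at every late iteration. Finally, we show that $O(\log t)$ of the first $t$ points chosen in a projection problem lie outside the minimal face, and that this order is attained on a tetrahedron.

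## 1. Introduction

The projection $Py$ of a point $y$ onto a polytope $C$ can be approximated by repeatedly moving towards the extreme of $C$ that is best aligned with the residual. Step sizes $1/t$ give the herding algorithm (Welling, 2009; Bach, Lacoste-Julien, and Obozinski, 2012), and a line search gives the conditional gradient method (CGM; Frank and Wolfe, 1956; Gilbert, 1966). Grünewälder (2018) compared the two and built kernel regressors on them. In that application $Py$ is itself the estimator, so the relevant error is the distance $\|p_t-Py\|$ from the iterate $p_t$ to the projection. His comparison favors herding: he gives a criterion for it to converge at rate $1/t$, and argues from the classical lower bound that the CGM has rate $1/\sqrt t$ in non-trivial projection problems.

The classical lower bound, however, concerns the objective, and the error in the objective has two parts:

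$$\tfrac12\|p-y\|^2-\tfrac12\|Py-y\|^2=\langle y-Py,\,Py-p\rangle+\tfrac12\|p-Py\|^2. \tag{1}$$

Both parts are non-negative on $C$. If the left side is of order $1/t$, the linear part alone may be responsible. This leaves a basic question unanswered: *at which rates can the CGM approach a projection, and when does each of them occur?*

We show that there are exactly three rates, and that $1/\sqrt t$ can occur only for $y$ in a finite union of hyperplanes. Two observations lead to this answer. First, the distance to $Py$ can increase only at steps where the duality gap is less than twice the linear part of (1). Second, a step of the CGM adds a multiple of an extreme and shrinks the old iterate, and near $Py$ the shrinking is a small perturbation. Without it, the method would be a linearly convergent descent along a finitely generated cone. This fast process keeps the duality gap within a constant factor of the error in the objective, which determines the size of every step.

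### 1.1 Literature

Consider a smooth strongly convex objective on a polytope. The primal gap of the CGM is $O(1/t)$, so the distance to the minimizer is $O(1/\sqrt t)$ (Frank and Wolfe, 1956; Jaggi, 2013). Convergence is linear if the minimizer lies in the interior (Guélat and Marcotte, 1986; Beck and Teboulle, 2004). For projections, it is also linear if all chosen points lie in the minimal face (Grünewälder, 2018, Theorem 3).

Otherwise the method can zig-zag, as planar examples show (Gilbert, 1966; Wolfe, 1970). The general lower bound goes back to Canon and Cullum (1968). In the form given by Braun et al. (2025, Theorem 2.8), it states that once a sufficiently good iterate lies outside the minimal face, the primal gap is $\Omega(1/(t\log^{2+\epsilon}t))$ for infinitely many $t$. This is still the bound recorded in the overview of Pokutta (2026, Section 1.1).

More is known when the step sizes are prescribed. The $1/t$ rate of herding for interior points (Chen, Welling, and Smola, 2010) extends to boundary points of polytopes by the perceptron cycling theorem (Block and Levin, 1970; Gelfand et al., 2010). Bach (2021) and Wirth, Kerdreux, and Pokutta (2023) obtain a primal gap of $O(1/t^2)$ under strict complementarity.

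The closest work is that of Harks (2026b). Using his weighted cycling theorem (Harks, 2026a), he proves a distance of $O(1/t)$ for step sizes such as $1/(t+1)$, without strict complementarity. He rescales the iteration into an additive one and absorbs the Taylor remainder into a boundedness estimate, and we use both devices in the proof of Theorem 3. His rates do not cover the line search, whose steps are not known in advance. Indeed, the corresponding statement is false for the line search.

### 1.2 Contributions

Our *first theorem* is an explicit $b/t$ bound on the distance to the projection, valid for almost every $y$. Its dependence on $y$ is optimal. Our *second theorem* removes both the logarithm and the restriction to a subsequence from the bound of Canon and Cullum, so that it matches the upper bound. Our *third theorem* completes the classification of the rates and bounds the number of points chosen outside the minimal face. Grünewälder (2018, Section 5) asked for tight bounds on this number. An example shows that our logarithmic order is tight for the CGM, and it also corrects the last assertion of his Theorem 3.

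## 2. Conditional Gradient Projections

Let $\mathcal H$ be a real Hilbert space and $C\subset\mathcal H$ a convex polytope with set of extremes $S$ and diameter $D>0$. Let $f:\mathcal H\to\mathbb R$ be $\mu$-strongly convex with $L$-Lipschitz gradient, and let $z$ be its minimizer over $C$. The *projection problem* is the case $f=\frac12\|\cdot-y\|^2$, where $\mu=L=1$ and $z=Py$.

**Algorithm 1.** Input: $f$, $S$ and $p_0\in C$. For $t=0,1,\ldots$

1. [Oracle] Choose $x_t\in\arg\min_{x\in S}\langle\nabla f(p_t),x\rangle$.
2. [Line search] Choose $\alpha_t\in\arg\min_{\alpha\in[0,1]}f(p_t+\alpha(x_t-p_t))$.
3. [Update] Set $p_{t+1}=(1-\alpha_t)p_t+\alpha_tx_t$.

Ties are broken arbitrarily. If $p_t=z$, no further points are chosen and the sequence remains at $z$. For the projection problem with $p_0\in\arg\max_{x\in S}\langle y,x\rangle$, this is Algorithm 1 (ls) of Grünewälder (2018).

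The *primal gap* and the *duality gap* are

$$h(p)=f(p)-f(z),\qquad g(p)=\max_{x\in C}\langle\nabla f(p),p-x\rangle\ge h(p).$$

A subscript $t$ on a function denotes its value at $p_t$. We use two standard estimates (Jaggi, 2013; Pokutta, 2026, Propositions 2.1 and 2.2). For $t\ge1$,

$$h_t\le\frac{2LD^2}{t+2},\qquad h_t-h_{t+1}\ge\frac12\min\Big\{g_t,\frac{g_t^2}{LD^2}\Big\}. \tag{2}$$

We write $a_t\lesssim b_t$ if $a_t\le cb_t$ for some $c>0$ and all large $t$, and $a_t\asymp b_t$ if also $b_t\lesssim a_t$. The constants may depend on the problem and on the run.

### 2.1 Rate of Convergence

**Cells.** For a face $F$ of $C$, let $N_F$ be the normal cone of $C$ at the relative interior points of $F$. The *cell* $F+N_F$ is a closed polyhedron on which $P$ is affine. From now on $F$ denotes the minimal face that contains $z$. In the projection problem $y$ lies in the cell of $F$, and we define its margin as

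$$\kappa(y)=\operatorname{dist}\big(y,\ \mathcal H\setminus(F+N_F)\big).$$

If $y$ is an interior point of $C$, this is the radius that appears in Slater's condition. Unlike that radius, $\kappa(y)$ is also positive for most $y$ outside $C$. It vanishes only on boundaries of cells, which lie in finitely many hyperplanes.

**Theorem 1** *In the projection problem, for every $y\in\mathcal H$, every $p_0\in C$ and every $t\ge2$,*

$$\|p_t-Py\|\le\min\Big\{\frac{2D}{\sqrt t},\ \frac{8D^2}{\kappa(y)\,t}\Big\}.$$

**Three faces.** To obtain exact rates, and to cover $\kappa(y)=0$, we need two more faces. The *exposed face* is

$$G=\{x\in C:\langle\nabla f(z),x-z\rangle=0\}.$$

It contains $F$, and strict complementarity means that $F=G$. The smallest face that contains $p_t$ turns out to be the same for all large $t$. We call it the *terminal face* $E$ of the run.

**Theorem 2** *Every run of Algorithm 1 has a terminal face $E$, and $F\subseteq E$.*

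- *If $E=F$, there are $b,\beta>0$ with $\|p_t-z\|\le be^{-\beta t}$ for all $t$.*
- *If $E\ne F$, then $h_t\asymp g_t\asymp\alpha_t\asymp1/t$.*

The first case is essentially the known linear convergence result. In the second case the duality gap, on which stopping rules are based, measures the primal gap up to a constant factor at every late step.

Let $n_t$ be the number of steps $k<t$ with $x_k\notin F$.

**Theorem 3** *Suppose that $E\neq F$ and that $\nabla f$ is differentiable at $z$.*

- *If $E\not\subseteq G$, then $\|p_t-z\|\asymp1/t$ and $n_t$ is bounded.*
- *If $E\subseteq G$, then $\|p_t-z\|\asymp1/\sqrt t$ and the direction $(p_t-z)/\|p_t-z\|$ converges. In the projection problem, $n_t=O(\log t)$.*

For projections, every run therefore falls into exactly one row of the following table.

| Terminal face | Distance to $Py$ | Primal and duality gap | $n_t$ |
|---|---|---|---|
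| $E=F$ | linear rate | linear rate | $O(1)$ |
| $E\not\subseteq G$ | $\asymp 1/t$ | $\asymp1/t$ | $O(1)$ |
| $F\subsetneq E\subseteq G$ | $\asymp1/\sqrt t$ | $\asymp1/t$ | $O(\log t)$ |

By Theorem 1, the last row requires $\kappa(y)=0$. It may be surprising that iterates inside $G$ can be slower than iterates that stay outside. The reason is that outside $G$ the linear part of (1) makes the line search take steps proportional to the distance. In the last row the steps are proportional only to its square.

**Random targets.** Theorem 1 also limits how much the nearly degenerate targets contribute on average. Here the starting point and the tie-breaking may depend measurably on the target.

**Corollary 4** *Let $C\subset\mathbb R^d$ and let the target $Y$ have a bounded density with bounded support. Then*

$$\mathbb E\|p_t-PY\|=O\Big(\frac{\log t}{t}\Big),\qquad\big(\mathbb E\|p_t-PY\|^2\big)^{1/2}=O(t^{-3/4}).$$

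#### 2.1.1 Examples

**A triangle.** On the classical zig-zag example, both terms of Theorem 1 are sharp, uniformly in the margin.

**Proposition 5** *Let $S=\{(-1,0),(1,0),(0,1)\}$, $p_0=(0,1)$ and $y=(\xi,-\kappa)$ with $|\xi|\le1/2$ and $0\le\kappa\le1/8$. Then $\kappa(y)=\kappa$, and there is an absolute constant $c>0$ such that*

$$\|p_t-Py\|\ge c\min\{1/\sqrt t,\ 1/(\kappa t)\}\quad\text{for all }t\ge1.$$

*Both orders in Corollary 4 are attained when $Y$ is uniform on this rectangle of targets.*

**A tetrahedron.** In the slow case the method may keep returning to an extreme outside the minimal face.

**Proposition 6** *Let $e=(1,0,0)$, $v=(\frac12,\frac18,0)$ and $w=(-\zeta^2,-3\zeta^2,\zeta)$, with $\zeta>0$ sufficiently small. For $S=\{e,-e,v,w\}$, $y=0$ and $p_0=w$, the minimal face is $[-e,e]$, the only point chosen outside it is $v$, and*

$$n_t=\frac{\log t}{2\log(17/13)}+O(1).$$

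Theorem 3 of Grünewälder (2018) asserts that, under his Assumption 1, the CGM eventually chooses only points of $F$. That assumption compares pairs of points outside $F$ that are chosen infinitely often. Here it holds with $\Delta=1$ and the coordinate axes as the three subspaces, because $v$ is the only such point. The remaining hypotheses, that $Py\notin S$ and that $Py$ is never reached, also hold. After translating $S$ and $y$ by $(0,0,1)$, his initialization selects $w$. The assertion therefore needs a further hypothesis, such as $F=G$.

## 3. Discussion and Open Problems

Measured by the distance to the projection onto a polytope, herding has a better rate than the CGM only for a null set of targets. The line search does pay a price near that set, which Theorem 1 and Proposition 5 quantify.

If $z\notin S$, the proofs of Theorems 2 and 3 use the line search only through (2) and the relations (5) below. Both theorems then also hold for the short step $\alpha_t=\min\{1,g_t/(L\|x_t-p_t\|^2)\}$.

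Several questions remain. The constants in Theorems 2 and 3 are not explicit, and we do not know whether $th_t$ always converges. We have not classified the rates for the distance when $\nabla f$ is not differentiable at $z$. For kernel regression it would be useful to know how $\kappa(y)$ scales with the sample size, since the second bound in Theorem 1 takes over only after about $D^2/\kappa(y)^2$ steps.

## 4. The Proofs of the Theorems, the Corollary and the Examples

Longer proofs are divided into claims, whose proofs are enclosed between **P** and **Q**.

For the three theorems we translate so that $z=0$. Put $U=\operatorname{span}F$ and $s(p)=\langle\nabla f(0),p\rangle$. The origin lies in the relative interior of $F$, and $C\cap U=F$. The function $s$ is non-negative on $C$ and vanishes on $U$. Moreover,

$$s(p)+\tfrac\mu2\|p\|^2\le h(p)\le s(p)+\tfrac L2\|p\|^2. \tag{3}$$

In particular $p_t\to0$. Since faces of polytopes are exposed, we can fix a continuous linear functional $\ell$ that vanishes on $U$ and is positive on $C\setminus F$.

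### 4.1 The First Theorem

**Proof** The bound $2D/\sqrt t$ follows from (2) and (3). For the other bound assume $\kappa=\kappa(y)>0$. We have $y\in N_F\subseteq U^\perp$, and the closed ball of radius $\kappa$ around $y$ lies in $F+N_F$. Hence

$$u\in U,\quad v\in U^\perp,\quad\|u+v\|\le\kappa\qquad\Longrightarrow\qquad u\in F,\quad y+v\in N_F. \tag{4}$$

We decompose points as $p=a+b$ with $a\in U$ and $b\in U^\perp$.

**(i)** *For all $p\in C$, $g(p)\ge\kappa\|p\|$.*

**P** Let $p\neq0$ and apply (4) with $u=-\kappa a/\|p\|$ and $v=\kappa b/\|p\|$. From $\langle y+v,p\rangle\le0$ we get $s(p)=-\langle y,p\rangle\ge\kappa\|b\|^2/\|p\|$. Since $u\in F$,

$$g(p)\ge\langle p-y,p-u\rangle=\|p\|^2+s(p)+\kappa\|a\|^2/\|p\|\ge\kappa\|p\|.\quad\textbf{Q}$$

**(ii)** *At every step, $p_{t+1}=0$ or $\alpha_t\le g_t/\kappa^2$.*

**P** The line search gives $\alpha_t=\min\{1,g_t/\|x_t-p_t\|^2\}$. If $\|p_t\|\ge\kappa$, then $g_t\ge\kappa^2$ by (i), and the claim holds. So let $\|p_t\|<\kappa$ and write $p_t=a+b$. If $x_t=0$, the line search returns $p_{t+1}=0$. Otherwise it suffices to show that $\|x_t-p_t\|\ge\kappa$.

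The point $x_t$ maximizes $-\langle a,x\rangle+\langle y-b,x\rangle$ over $C$, and the second term is non-positive by (4). If $a\ne0$, comparison with $-\kappa a/\|a\|\in F$ gives $-\langle a,x_t\rangle\ge\kappa\|a\|$. Thus $\|x_t-p_t\|\ge\langle p_t-x_t,a/\|a\|\rangle\ge\kappa$.

If $a=0$, let $x^\perp$ be the component of $x_t$ in $U^\perp$. For small $\epsilon>0$, (4) gives $y-b+\epsilon x^\perp\in N_F$, and so

$$0\le\langle y-b,x_t\rangle\le-\epsilon\|x^\perp\|^2.$$

Hence $x_t$ is a non-zero extreme lying in $U$. As $F$ contains the ball of radius $\kappa$ in $U$, we get $\|x_t-p_t\|\ge\|x_t\|\ge\kappa$. **Q**

**(iii)** *At every step, $\|p_{t+1}\|\le\max\{\|p_t\|,\ 2s_t/\kappa\}$.*

**P** The formula for $\alpha_t$ gives $h_t-h_{t+1}\ge\alpha_tg_t/2$, and $s(x_t)\geq0$ gives $s_t-s_{t+1}\le\alpha_ts_t$. Since $\|p\|^2=2h(p)-2s(p)$,

$$\|p_{t+1}\|^2\le\|p_t\|^2+\alpha_t(2s_t-g_t).$$

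If $g_t\ge2s_t$ or $p_{t+1}=0$, we are done. Otherwise (i) and (ii) bound the right side by

$$\frac{g_t^2+g_t(2s_t-g_t)}{\kappa^2}=\frac{2s_tg_t}{\kappa^2}\le\frac{4s_t^2}{\kappa^2}.\quad\textbf{Q}$$

**(iv)** We conclude by finding a recent iterate with a small duality gap, as in Clarkson (2010). For $k\ge\lfloor t/2\rfloor$ we have $s_k\le h_k\le4D^2/t$. There are at least $t/2$ indices with $\lfloor t/2\rfloor\le k<t$, so one of them satisfies $h_k-h_{k+1}\le8D^2/t^2$. For this index, (2) gives

$$g_k\le\max\{16D^2/t^2,\ 4D^2/t\}\le8D^2/t.$$

By (i), $\|p_k\|\le8D^2/(\kappa t)$. By (iii), the same bound holds for $p_{k+1},\ldots,p_t$. ∎

### 4.2 The Second Theorem

**Proof** If the run reaches $0$, then $E=F$ and there is nothing to prove. This always happens when $0\in S$. Indeed, if $p_0\ne0$ and $0$ were never chosen, the iterates would stay in the compact set $\operatorname{conv}(\{p_0\}\cup(S\setminus\{0\}))$, which does not contain their limit $0$. Once $0$ is chosen, the line search returns it. We may therefore assume that $0\notin S$ and that $h_t>0$ for all $t$.

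**(i)** *The terminal face exists and contains $F$. Furthermore $g_t\to0$, and*

$$\alpha_t\asymp g_t,\qquad h_t-h_{t+1}\asymp g_t^2. \tag{5}$$

**P** The function $g$ is continuous and $g(0)=0$, so $g_t\to0$. Since $0\notin S$, we have $d_t:=\|x_t-p_t\|\asymp1$. For $\alpha\geq0$, the derivative of $\alpha\mapsto f(p_t+\alpha(x_t-p_t))$ lies between $-g_t+\mu d_t^2\alpha$ and $-g_t+Ld_t^2\alpha$. This gives (5), and in particular $\alpha_t\to0$.

When $\alpha_t<1$, every face that contains $p_{t+1}$ contains $p_t$. The smallest faces containing the iterates thus eventually form an increasing sequence, which stabilizes at some face $E$. This face is closed, so it contains $0$ and hence $F$. **Q**

**(ii)** Let $K$ be the convex cone generated by $S$. It is closed and contains $U$. A polytope containing $0$ agrees near $0$ with the cone it generates, so there is $\rho>0$ such that every $v\in K$ with $\|v\|\le\rho$ lies in $C$. For $p\in\mathcal H$ define

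$$m(p)=\max_{x\in C}\langle-\nabla f(p),x\rangle,\qquad\varphi(p)=\Big(f(p)-\min_{v\in K}f(p+v)\Big)^{1/2}.$$

Then $m\geq0$ and

$$\langle-\nabla f(p),v\rangle\le m(p)\|v\|/\rho\quad\text{for all }v\in K. \tag{6}$$

*The function $\varphi$ has the following properties.*

*(a) $g_t\asymp\varphi_t+h_t$.*

*(b) $\varphi$ is Lipschitz continuous.*

*(c) If $q-p\in K$, then $\varphi(p)^2-\varphi(q)^2\ge f(p)-f(q)$.*

**P** (a) We have

$$\frac{m(p)^2}{2LD^2}\le\varphi(p)^2\le\frac{m(p)^2}{2\mu\rho^2}.$$

The lower bound follows from smoothness, by minimizing along the ray through a point that attains $m(p)$. The upper bound follows from strong convexity and (6), which give $f(p)-f(p+v)\le m(p)\|v\|/\rho-\mu\|v\|^2/2$. Next, $g(p)=m(p)+\langle\nabla f(p),p\rangle$. On $C$, convexity and (3) give

$$h(p)\le\langle\nabla f(p),p\rangle\le s(p)+L\|p\|^2\le(2L/\mu)h(p).$$

This proves (a), and also shows that $m_t\le g_t$.

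(b) Suppose $\varphi(p)>\varphi(q)$, and let $v$ attain the minimum in $\varphi(p)$. Strong convexity and the optimality of $v$ give $\varphi(p)^2\ge\mu\|v\|^2/2$. The map $q\mapsto f(q)-f(q+v)$ is $L\|v\|$-Lipschitz and bounded above by $\varphi(q)^2$. Hence

$$\varphi(p)^2-\varphi(q)^2\le L\sqrt{2/\mu}\,\varphi(p)\|p-q\|.$$

Now divide by $\varphi(p)+\varphi(q)$.

(c) This holds because $q+K\subseteq p+K$. **Q**

**(iii)** *There are $\theta\in(0,1)$ and $M>0$ such that, for all large $t$,*

$$\varphi_{t+1}\le\max\{(1-\theta)\varphi_t,\ Mh_t\}. \tag{7}$$

**P** Consider the step without the shrinking, $q=p_t+\alpha_tx_t=p_{t+1}+\alpha_tp_t$. By convexity,

$$f(q)-f(p_{t+1})\le\alpha_t\langle\nabla f(q),p_t\rangle\le(2L/\mu)\alpha_th_t+LD\alpha_t^2\|p_t\|.$$

Together with (5), this yields constants $c_1,c_2>0$ such that, for large $t$,

$$f(p_t)-f(q)\ge c_1g_t^2-c_2g_th_t-c_2g_t^2\|p_t\|.$$

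Suppose first that $g_t\ge(4c_2/c_1)h_t$. For large $t$, the right side is then at least $c_1g_t^2/2$. By (c), $\varphi_t^2-\varphi(q)^2\ge c_1g_t^2/2$. Since $\varphi_t+\varphi(q)\le2\varphi_t\lesssim g_t$, we obtain $\varphi(q)\le\varphi_t-c_3g_t$ for a constant $c_3>0$. On the other hand, $\|p_{t+1}-q\|=\alpha_t\|p_t\|=o(g_t)$. By (b) and (a), for large $t$ and a suitable $\theta$,

$$\varphi_{t+1}\le\varphi_t-c_3g_t/2\le(1-\theta)\varphi_t.$$

If instead $g_t<(4c_2/c_1)h_t$, then (a), (b) and (5) give $\varphi_{t+1}\le\varphi_t+O(\alpha_t)=O(g_t)=O(h_t)$. **Q**

**(iv)** *Either $h_t$ decays geometrically, or $h_t\asymp g_t\asymp\alpha_t\asymp1/t$.*

**P** Put $r_t=\varphi_t^2/h_t$. By (5) and (a), there is $c_4>0$ such that, for large $t$,

$$h_{t+1}\ge\big(1-c_4(r_t+h_t)\big)h_t.$$

Let $\epsilon=\theta/(4c_4)$. Choose $t_1$ so that, for $t\ge t_1$, this inequality and (7) hold, $h_t\le\epsilon$ and $2M^2h_t\le\epsilon$.

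If $r_t>\epsilon$ for all $t\ge t_1$, then $h_t-h_{t+1}\gtrsim\varphi_t^2>\epsilon h_t$, and the decay is geometric.

Otherwise $r_t\le\epsilon$ for some $t\ge t_1$. At any such time $h_{t+1}\ge(1-\theta/2)h_t$, and (7) gives $r_{t+1}\le\max\{r_t,2M^2h_t\}\le\epsilon$. These inequalities therefore persist at all later times. Applying (7) again,

$$\frac{\varphi_{t+1}}{h_{t+1}}\le\max\Big\{\frac{1-\theta}{1-\theta/2}\cdot\frac{\varphi_t}{h_t},\ 2M\Big\}.$$

So $\varphi_t\lesssim h_t$, and hence $\alpha_t\asymp g_t\asymp h_t$. Finally,

$$\frac1{h_{t+1}}-\frac1{h_t}=\frac{h_t-h_{t+1}}{h_th_{t+1}}\asymp1,$$

and summing gives $h_t\asymp1/t$. **Q**

**(v)** *In the first alternative $E=F$, and in the second $E\ne F$.*

**P** In the first alternative we use the product argument of Canon and Cullum (1968). By (5), $\alpha_t\lesssim\sqrt{h_t}$ is summable. For large $k$ the product $\prod_{j\ge k}(1-\alpha_j)$ is thus positive, and

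$$0=\lim_{t\to\infty}\ell(p_t)\ge\ell(p_k)\prod_{j\ge k}(1-\alpha_j).$$

Hence $\ell(p_k)=0$, that is, $p_k\in F$. The linear rate for $\|p_t\|$ follows from (3).

In the second alternative, suppose that $p_t\in F$ for all large $t$. Then $-p_t\in K$, and (6) gives

$$h_t\le\langle\nabla f(p_t),p_t\rangle\le m_t\|p_t\|/\rho\lesssim h_t\|p_t\|.$$

This is impossible, since $h_t>0$ and $p_t\to0$. **Q** ∎

### 4.3 The Third Theorem

**Proof** By Theorem 2, $h_t\asymp g_t\asymp\alpha_t\asymp1/t$. Since $0\in C$, the oracle ensures that $\langle\nabla f(p_t),x_t\rangle\le0$. Hence $s(x_t)\le LD\|p_t\|\to0$, and as $S$ is finite, $x_t\in G$ for large $t$.

Fix $t_0$ such that, for $t\ge t_0$, we have $x_t\in G$, $\alpha_t\le1/2$, and $E$ is the smallest face containing $p_t$. For $t\geq t_0$ put

$$\tau_t=\prod_{k=t_0}^{t-1}(1-\alpha_k)^{-1},\qquad u_t=\tau_tp_t,\qquad\lambda_t=\alpha_t\tau_{t+1}.$$

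Then $u_{t+1}=u_t+\lambda_tx_t$, so $\sigma:=s(u_t)$ does not depend on $t$. We have $\sigma=0$ if $E\subseteq G$, and $\sigma>0$ otherwise. By Theorem 2 and (3),

$$\lambda_t\asymp\tau_th_t,\qquad\tau_tm_t\lesssim\tau_th_t,\qquad\sigma\le\tau_th_t\le\sigma+o(\|u_t\|). \tag{8}$$

Let $A$ be the derivative of $\nabla f$ at $0$. It is self-adjoint with $\mu I\preceq A\preceq LI$, so $\langle u,v\rangle_A=\langle Au,v\rangle$ is an equivalent inner product. We have

$$\tau_t\nabla f(p_t)=\tau_t\nabla f(0)+Au_t+o(\|u_t\|). \tag{9}$$

Let $\Pi$ be the $A$-orthogonal projection with kernel $U$. Write $b_t=\Pi u_t$ and $a_t=u_t-b_t\in U$.

**(i)** *Each of $\|a_t\|$, $\lambda_t$ and $\langle b_t,\Pi x_t\rangle_A$ is at most $O(\sigma)+o(\|b_t\|)$.*

**P** Take the inner product of (9) with $a_t$. Since $s(a_t)=0$ and $-a_t\in K$, (6) gives

$$\mu\|a_t\|^2\le\langle a_t,a_t\rangle_A=\langle u_t,a_t\rangle_A\le\big(\tau_tm_t/\rho+o(\|u_t\|)\big)\|a_t\|.$$

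By (8), $\|a_t\|\le O(\sigma)+o(\|a_t\|+\|b_t\|)$. Moving the term $o(\|a_t\|)$ to the left proves the first bound. The second follows from the first and (8).

For the third, take the inner product of (9) with $x_t$. Since $s(x_t)=0$ and $\langle\nabla f(p_t),x_t\rangle\le0$, we get $\langle u_t,x_t\rangle_A\le o(\|u_t\|)$. Now use the first bound and the identity $\langle b_t,\Pi x_t\rangle_A=\langle u_t-a_t,x_t\rangle_A$. **Q**

**(ii)** *The sum of $\lambda_t$ over all $t\geq t_0$ with $x_t\notin F$ is finite. Consequently $b_t$ converges and $u_t$ is bounded.*

**P** If $x_t\in F$, then $b_{t+1}=b_t$. For the other steps we use (i). There is a constant $c$ such that, for every $\epsilon>0$ and all $t$ from some time $t_\epsilon\geq t_0$ on,

$$\|b_{t+1}\|_A^2-\|b_t\|_A^2=\lambda_t\big(2\langle b_t,\Pi x_t\rangle_A+\lambda_t\|\Pi x_t\|_A^2\big)\le\lambda_t\big(c\sigma+\epsilon\|b_t\|_A\big). \tag{10}$$

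Let $W_t$ be the sum of $\lambda_k$ over $t_\epsilon\le k<t$ with $x_k\notin F$, and let $B=\|b_{t_\epsilon}\|_A$. There are $c_5,c_6>0$, independent of $\epsilon$, with

$$c_5W_t\le\|b_t\|_A\le B+c_6W_t.$$

The upper bound is the triangle inequality. The lower bound follows from $\ell(b_t)=\ell(u_t)\ge W_t\min_{x\in S\setminus F}\ell(x)$. Summing (10) over the steps outside $F$, and using that $W_t$ is non-decreasing, we obtain

$$c_5^2W_t^2\le B^2+W_t\,(c\sigma+\epsilon B+\epsilon c_6W_t).$$

With $\epsilon=c_5^2/(2c_6)$, this shows that $W_t$ is bounded. The increments of $b_t$ are therefore summable, and $a_t$ is bounded by (i). **Q**

**(iii)** *If $E\not\subseteq G$, then $\|p_t\|\asymp1/t$ and $n_t$ is bounded.*

**P** Here $\sigma>0$. By (8), $\tau_t\ge\sigma/h_t\gtrsim t$, so $\|p_t\|=\|u_t\|/\tau_t\lesssim1/t$. Conversely, (3) gives $\|p_t\|\gtrsim h_t\gtrsim1/t$. By (8) we also have $\lambda_t\gtrsim\sigma$, so the sum in (ii) has only finitely many terms. **Q**

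**(iv)** *If $E\subseteq G$, then $\|p_t\|\asymp\lambda_t\asymp1/\sqrt t$, and $u_t$ converges to some $u\ne0$.*

**P** Here $\sigma=0$, so (3) gives $\|p_t\|^2\asymp h_t\asymp1/t$. By (i) and (ii), $a_t\to0$ and $u_t$ converges to some $u$. Since $E\ne F$, we have $\ell(u)\ge\ell(u_{t_0})>0$, so $u\neq0$. It follows that $\tau_t\asymp\sqrt t$, and (8) gives $\lambda_t\asymp1/\sqrt t$. **Q**

In particular, $p_t/\|p_t\|\to u/\|u\|$.

**(v)** *If $E\subseteq G$ in the projection problem, then $n_t=O(\log t)$.*

**P** Now $A=I$ and (9) has no remainder. So $\langle u_t,x_t\rangle\le0$, and there is a constant $c$ such that, for large $t$ and all $x\in G$,

$$\langle u_t,x\rangle=\tau_t\langle\nabla f(p_t),x\rangle\ge-\tau_tm_t\ge-c/\sqrt t.$$

Let $S_\infty\subseteq G$ be the set of extremes that are chosen infinitely often. Passing to the limit in the two inequalities gives $\langle u,x\rangle=0$ for $x\in S_\infty$.

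For large $t$, the tail $v_t=u-u_t=\sum_{k\ge t}\lambda_kx_k$ lies in the cone generated by $S_\infty$. It satisfies $\langle v_t,x\rangle\le c/\sqrt t$ for all $x$ in the polytope $\operatorname{conv}(S_\infty\cup\{0\})$. There is a fixed $\rho'>0$ such that this polytope contains every vector of the cone with norm $\rho'$. Taking $x=\rho'v_t/\|v_t\|$ when $v_t\neq0$ gives $\|v_t\|\lesssim1/\sqrt t$. Hence

$$\sum_{k\ge t}\lambda_k\ell(x_k)=\ell(v_t)\lesssim1/\sqrt t.$$

All terms are non-negative. By (iv), each $k\in[t,2t)$ with $x_k\notin F$ contributes at least a fixed positive multiple of $1/\sqrt t$. Thus $n_{2t}-n_t$ is bounded, and the claim follows. **Q** ∎

### 4.4 The Corollary and the Examples

**Proof of Corollary 4** If $\kappa(y)\le\epsilon$, then $y$ is within distance $\epsilon$ of one of finitely many hyperplanes. So $\Pr(\kappa(Y)\le\epsilon)\le c\epsilon$ for some constant $c$. By Theorem 1, the error is at most $2D/\sqrt t$, and it exceeds $r$ with probability at most $\min\{1,8cD^2/(rt)\}$. Integrating this tail bound over $[0,2D/\sqrt t]$ against $dr$ and $2r\,dr$ gives $O(\log t/t)$ and $O(t^{-3/2})$, respectively. ∎

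**Proof of Proposition 5** The cell of $y$ is $[-1,1]\times(-\infty,0]$, so $\kappa(y)=\kappa$. Write $p_t-Py=(a_t,b_t)$ and $q_t=b_t(b_t+\kappa)$.

While $b_t>0$, the oracle chooses a base vertex. It satisfies $x_t-Py=(l,0)$ with $|l|\ge1/2$ and $a_tl\le0$. Put $d=|a_t|+|l|\in[1/2,2]$. Then $g_t=|a_t|d+q_t$ and $\|x_t-p_t\|^2=d^2+b_t^2\in[1/4,4]$, so

$$1-\frac{g_t}{d^2+b_t^2}=\frac{|l|d-b_t\kappa}{d^2+b_t^2}\ge\frac1{32}.$$

The line search is therefore never truncated, and $b_{t+1}=(1-\alpha_t)b_t\ge b_t/32>0$. Since $p_{t+1}-y$ is orthogonal to $x_t-p_t$,

$$|a_{t+1}|=b_t(b_{t+1}+\kappa)/d\le64q_{t+1}.$$

Hence $\alpha_t\le4g_t\le516q_t$ for $t\ge1$. From $q_{t+1}\ge(1-\alpha_t)^2q_t$ we now get

$$\frac1{q_{t+1}}-\frac1{q_t}\le\frac{2\alpha_t}{(1-\alpha_t)^2q_t}\le2\cdot32^2\cdot516.$$

As $q_1\ge32^{-2}$, it follows that $b_t^2+\kappa b_t\ge c'/t$ for an absolute constant $c'>0$. One of the two summands is at least $c'/(2t)$, which proves the lower bound. Integrating this bound and its square over $\kappa\in[0,1/8]$ gives the orders $\log t/t$ and $t^{-3/2}$. ∎

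**Proof of Proposition 6** Write an iterate as $p=(\eta^2X,\eta^2Y,\eta)$ and put $\xi=(X,Y)$. Initially $\eta=\zeta$ and $\xi=(-1,-3)$. All $O(\eta^2)$ and $O(\eta^4)$ terms below have absolute constants.

**(i)** *One step.* Suppose that $\|\xi\|\le6$ and $0<\eta\le\zeta$. The oracle minimizes $\langle p,x\rangle$. For small $\zeta$ we have $\langle p,w\rangle>0$, so $w$ is not chosen. Regard $e,-e,v$ as planar vectors. Their scores, divided by $\eta^2$, are $X$, $-X$ and $X/2+Y/8$. For the chosen point $x$,

$$\alpha=\frac{\|p\|^2-\langle p,x\rangle}{\|x-p\|^2}=\eta^2\,\frac{1-\langle\xi,x\rangle}{\|x\|^2}+O(\eta^4)\in(0,1).$$

The next iterate therefore has $\eta'=(1-\alpha)\eta$ and

$$\xi'=\xi+\frac{1-\langle\xi,x\rangle}{\|x\|^2}\,x+O(\eta^2). \tag{11}$$

If $x=\pm e$, then $X'=\pm1+O(\eta^2)$, and $\eta'Y'=\eta Y$ holds exactly.

**(ii)** *One round.* Start from a state with $X=-1+O(\eta^2)$ and $Y\in[-3.1,-3]$. As long as $Y\in[-5,-3]$, the oracle acts as follows.

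- At $X=1+O(\eta^2)$ it chooses $-e$.
- At $X=-1+O(\eta^2)$ it chooses $e$ if $Y>4X$, it chooses $v$ if $Y<4X$, and it may choose either in a tie.

So the method alternates between $e$ and $-e$, with $\eta Y$ constant and $Y$ decreasing by $O(\eta^2)$ per step. This cannot continue forever, because $p_t\to0$ forces $\eta\to0$. Hence $v$ is eventually chosen, and this happens at $\xi=(-1,-4)+O(\eta^2)$.

Since $\|v\|^2=17/64$, (11) takes this state to $(47/17,-52/17)+O(\eta^2)$. There the oracle chooses $-e$, which leads to $(-1,-52/17)+O(\eta^2)$. This state starts a new round. The bound $\|\xi\|\le6$ holds throughout. The error terms do not accumulate, since $X$ is reset by every choice of $\pm e$ and $Y$ is reset by the threshold.

**(iii)** *Counting rounds.* Each round contains exactly one choice of $v$. Each round after the first multiplies $\eta$ by

$$\frac{52/17}{4}+O(\eta^2)=\frac{13}{17}+O(\eta^2),$$

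where $\eta$ is taken at the start of the round. These error terms are summable over the rounds, so $\log\eta_t=n_t\log(13/17)+O(1)$. Finally, $G=C$ and no iterate lies in $F$. Theorem 3 gives $\eta_t\asymp\|p_t\|\asymp1/\sqrt t$, and the formula for $n_t$ follows. ∎
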